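# Gaussian approximation of bivariate distribution function estimators for associated variables, simultaneously in the lag

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X_i)$ be a strictly stationary associated sequence with continuous marginal distribution function $G$, such that $\mathrm{Cov}(G(X_0),G(X_r))=O(r^{-a})$ for some $a>2$. We couple the centered and normalized kernel estimators of the distribution functions of $(X_0,X_k)$ with a Gaussian process that has the same covariance. Outside an event of probability $O(n^{-\lambda})$ the error is $O(n^{-\lambda})$, uniformly in the argument, the bandwidth and the lag $k\le n^\gamma$. Here $\gamma<1$ is arbitrary, and $\lambda>0$ is small and not optimized. With $n/2$ lags no such coupling exists, even for independent variables. When the number of lags diverges within the allowed range and the bandwidth tends to zero, we also find the exact first order asymptotics of the maximal deviation.

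## 1 Introduction

The limiting covariance of the empirical process of a stationary sequence is a series in the functions $F_k(x_1,x_2)=\mathrm P(X_0\le x_1,X_k\le x_2)$, $k\ge1$. Estimating this series, or searching a sample for serial dependence, involves a number of lags that grows with the sample size. One therefore needs the joint law of many estimators of the $F_k$.

We consider associated variables [11]: any two coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance, whenever it exists. Azevedo, Oliveira [2, Theorem 5.1] proved asymptotic normality of the kernel estimator of $F_k$ at finitely many points, for one fixed $k$. They assumed a bounded density, smooth joint distributions, moment conditions on the kernel, $nh_n^2\to0$ and $\sum_r r\,\mathrm{Cov}^{1/3}(X_0,X_r)<\infty$. Marginals of any fixed dimension were treated in [3], and almost sure rates for estimating the covariance series in Henriques, Oliveira [12].

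For uniform variables with covariances $O(r^{-a})$, weak convergence of the univariate empirical process was obtained by Shao, Yu [17] for $a>(3+\sqrt{33})/2$ and by Louhichi [13] for $a>4$. Demichev [8] sharpened the covariance inequality for indicators, and in [9] reached $a>(5+\sqrt{17})/4$ under an additional stochastic monotonicity assumption.

Outside association, Dedecker, Merlevède, Rio [7] constructed Gaussian couplings of empirical distribution functions in a fixed dimension under absolute regularity. Xiao, Wu [18] obtained a Gumbel law for the largest deviation among $O(n^\gamma)$ sample autocovariances of causal functions of independent innovations. Covariance decay under association supplies neither structure. We know of no earlier Gaussian coupling over a growing set of lags in this setting.

Our main result, Theorem 5.1, gives such a coupling in the supremum norm, with a polynomial error, for every $a>2$ and all lags up to $n^\gamma$, $\gamma<1$. It contains the theorem of [2].

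## 2 Definitions and assumptions

Let $\mathcal U$ be any distribution function on $\mathbb R^2$. For $1\le k<n$, $h>0$ and $x\in\mathbb R^2$ put
$$\widehat F_{n,k,h}(x)=\frac1{n-k}\sum_{i=1}^{n-k}\mathcal U\Big(\frac{x_1-X_i}{h},\frac{x_2-X_{i+k}}{h}\Big).$$
Let $\widehat F_{n,k,0}$ be the empirical distribution function of the same pairs, and define
$$\alpha_n(k,h,x)=\sqrt{n-k}\,\big(\widehat F_{n,k,h}(x)-\mathrm E\widehat F_{n,k,h}(x)\big).$$

Our assumptions are the following.

**(A1)** $X_i$, $i\in\mathbb Z$, is strictly stationary and associated, with continuous marginal distribution function $G$.

**(A2)** The variables $U_i=G(X_i)$ satisfy $\mathrm{Cov}(U_0,U_r)\le C_0r^{-a}$, $r\ge1$, for some $a>2$.

**(A3)** The number of lags $K=K_n$ satisfies $1\le K\le n^\gamma$, for some $\gamma\in(0,1)$.

We use association through the following inequality [4, Theorem 1.5.3]. If the $\zeta_i$ are associated and square integrable, and $f,g$ are 1-Lipschitz in each variable, then for finite, possibly overlapping, sets $I,I'$,
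$$|\mathrm{Cov}(f(\zeta_I),g(\zeta_{I'}))|\le\sum_{i\in I,\,j\in I'}\mathrm{Cov}(\zeta_i,\zeta_j).\tag{1}$$
In particular, the hypotheses of [2] imply **(A1)** and **(A2)** with $a=3$.

We write $|\cdot|_p$ for $\ell^p$ norms and $\|\cdot\|_p$ for $L^p(\mathrm P)$ norms. The 2-smoothness of $\ell^p$ (see [16]) gives, for martingale differences in $\mathbb R^N$,
$$\mathrm E\Big|\sum_j d_j\Big|_\infty^2\le C\log(2N)\sum_j\mathrm E|d_j|_\infty^2.\tag{2}$$
Other classical martingale and Gaussian inequalities are quoted by name. Couplings are combined by the gluing lemma for Polish spaces.

Fix $b\le\min(a-2,1/2)$ with $1/b$ a positive integer. The number $\epsilon\in(0,1)$ is arbitrarily small. Constants $C,c$ may depend on $a,C_0,\gamma,\epsilon$.

Section 3 proves a maximal inequality over all lags. Section 4 approximates the estimator by a martingale and studies its bracket. Section 5 constructs the coupling.

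## 3 Consistency, uniformly in the lag

A set of integers has *span* $L$ if it lies in an interval of $L$ integers. For finite sets $I,I'$ and $k\ge1$ put
$$S_{I,I'}(k,\varphi)=\sum_{i\in I,\ i+k\in I'}\big(\varphi(U_i,U_{i+k})-\mathrm E\varphi(U_0,U_k)\big).$$
Let $\mathbb I_z$ be the indicator of the lower quadrant with corner $z$, and abbreviate $S_{I,I'}(k,\mathbb I_z)$ to $S(k,z)$. Let $\Phi_z^\eta$ be the average of $\mathbb I_{z+w}$ over $w\in[0,\eta]^2$. It is $\eta^{-1}$-Lipschitz in each variable and lies between $\mathbb I_z$ and $\mathbb I_{z+\eta\mathbf 1}$, where $\mathbf 1=(1,1)$. Finally, put
$$H_r(u,v)=\mathrm{Cov}(\mathbb I\{U_0\le u\},\mathbb I\{U_r\le v\}).$$

The first bound below is essentially due to Demichev [8]. We include a proof.

**Lemma 3.1** *Under **(A1)** and **(A2)**, $0\le H_r\le\bar H_r:=C(1+|r|)^{-1-b/3}$. If $I,I'$ have span $n$, then for all $k,z,z'$,*
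$$\|S(k,z)-S(k,z')\|_2^2\le Cn\min(1,|z-z'|_\infty)^{b/4}.$$

**Proof :** Let $r\ge1$. The function $H_r$ is nonnegative, vanishes off $(0,1)^2$ and has integral $\mathrm{Cov}(U_0,U_r)$. Fix $u,v\in[0,1]$ and $j_0\ge1$, and write $f(s,t)=H_r(u+s,v-t)$. The boxes $[2^{j-1-j_0},2^{j-j_0}]\times[2^{-j},2^{1-j}]$, $1\le j\le j_0$, do not overlap and have area $2^{-j_0-1}$. Hence they contain points $(s_j,t_j)$ with
$$\sum_jf(s_j,t_j)\le2^{j_0+1}\mathrm{Cov}(U_0,U_r).$$
Put $s_0=0$ and $t_0=s_{j_0+1}=1$. Since $\mathrm P(u+s_j<U_0\le u+s_{j+1},\ v-t_j<U_r\le v)\ge0$,
$$f(s_j,0)\le f(s_{j+1},0)+f(s_j,t_j)+s_{j+1}t_j,\qquad 0\le j\le j_0.$$
Summing, and using $f(0,1)=f(1,0)=0$, gives
$$H_r(u,v)\le C2^{j_0}r^{-2-b}+4(j_0+1)2^{-j_0}.$$
Take $2^{j_0}$ of order $r^{1+b/2}$.

For the second bound, apply (1) to the indicators $\mathbb I\{U_i\le u\}$. The covariance of two summands at distance $r$ is at most $C(\bar H_r+\bar H_{r+k}+\bar H_{r-k})$ in absolute value. It is also at most $2|z-z'|_\infty$. It remains to note that $\sum_r\min(\delta,\bar H_r)\le C\min(1,\delta)^{b/4}$. ■

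To avoid a union bound over the lags, we show that weakly dependent vectors rarely have their large coordinates in the same places. The random thresholds in the proof are borrowed from the precision sampling of Andoni, Krauthgamer, Onak [1]. For $p>2$ put $\Psi(x)=\min(1,|x|_p^p)$ and $(x\wedge y)_\theta=\min(|x_\theta|,|y_\theta|)$.

**Lemma 3.2** *Let $A,B$ be random vectors in $\mathbb R^N$ with $\max_\theta\mathrm EB_\theta^2\le\sigma^2$. Suppose $|\mathrm{Cov}(f(A),f(B))|\le\rho$ for all bounded $f$ that are 1-Lipschitz for $|\cdot|_\infty$. Then, for every $\tau>0$,*
$$\mathrm E\big[|A\wedge B|_p^p;\ |A|_p\le1,\ |B|_p\le1\big]\le\tau\,\mathrm E[\Psi(A)+\Psi(B)]+C_{p,\tau}\big(N\sigma^p+N^{2/p}\rho\big).$$

**Proof :** Take fair signs $s_\theta$ and variables $t_\theta$ with $\mathrm P(t_\theta\le t)=t^p$ on $[0,1]$, all independent and independent of $(A,B)$. Put
$$\psi(v)=\min(1,(|v|-1)_+),\qquad w(x)=1-\psi(|x|_p),\qquad z_\theta(x)=s_\theta\psi(x_\theta/t_\theta).$$
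For an integer $R\ge1$ define the random function
$$f(x)=w(x)\Big(\max_{|E|\le R}\sum_{\theta\in E}z_\theta(x)+\min_{|E|\le R}\sum_{\theta\in E}z_\theta(x)\Big).$$
Its Lipschitz constant is at most $2R\max_\theta t_\theta^{-1}+RN^{1/p}$, whose second moment is at most $C_pR^2N^{2/p}$.

Let $|x|_p,|y|_p\le2$. The kernel
$$\mathcal K(x,y)=\mathrm E\Big[\sum_\theta z_\theta(x)\sum_\theta z_\theta(y)\Big]=\sum_\theta\mathrm E\,\psi(x_\theta/t_\theta)\psi(y_\theta/t_\theta)$$
lies between $2^{-p}|x\wedge y|_p^p$ and $|x\wedge y|_p^p$. The number $\nu$ of indices with $t_\theta<\max(|x_\theta|,|y_\theta|)$ is a sum of independent Bernoulli variables, with $\mathrm E\nu\le|x|_p^p+|y|_p^p$. The parenthesis defining $f$ is bounded by $\nu$, and equals $\sum_\theta z_\theta$ when $\nu\le R$. Therefore
$$|\mathrm Ef(x)f(y)-w(x)w(y)\mathcal K(x,y)|\le2R^{-1}\mathrm E\nu^3\le C_pR^{-1}(\Psi(x)+\Psi(y)).$$
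For other $x,y$ the left side vanishes.

Let $B^*$ be an independent copy of $B$. Applying the hypothesis conditionally on $f$ gives
$$\mathrm E\,w(A)w(B)\mathcal K(A,B)\le\mathrm E\,w(A)|A\wedge B^*|_p^p+\frac{C_p}R\mathrm E[\Psi(A)+\Psi(B)]+C_pR^2N^{2/p}\rho.$$
Since $\mathrm P(|B^*_\theta|>\sigma\sqrt R)\le1/R$, the first term on the right is at most $N\sigma^pR^{p/2}+2^pR^{-1}\mathrm E\Psi(A)$. Take $R$ large. ■

We now combine smoothing with an induction on the block length, as in [17], but apply them to all lags at once. Define
$$\omega(\delta)=\max_{k\ge1}\ \sup\{|S(k,z)-S(k,z')|:\ z,z'\in[0,1]^2,\ |z-z'|_\infty\le\delta\}.$$

**Theorem 3.3** *Assume **(A1)** and **(A2)**, and let $I,I'$ have span $n$. If $0<\delta\le1$ and $n^{1/2+\epsilon}\delta^{b/8}\le t\le n\delta$, then*
$$\mathrm P(\omega(\delta)>t)\le Cn^{2+\epsilon}t^{-4-b}.\tag{3}$$
*Moreover,*
$$\big\|\max_k\sup_z|S(k,z)|\big\|_4\le Cn^{1/2+\epsilon}.\tag{4}$$

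**Proof :** We may take $n$ large. The restrictions on $t$ imply $t\ge n^{3/8}$. Put $p=84/\epsilon$ and fix an integer $d$ with $d^{1/p}\ge64^p+1$. Let $L_0$ be the least power of $d$ with $L_0\ge n$, and $L_*$ the greatest with $L_*\le tn^{-\epsilon/4}$.

For a power $L$ of $d$ in $[L_*,L_0]$, put $\eta=L_*/L$. Let $\Theta_L$ consist of the pairs $z,z'\in\eta\mathbb Z^2\cap[-2\eta,1]^2$ with $|z-z'|_\infty\le\delta+2\eta$. To each pair attach the three functions
$$\Phi_z^\eta-\Phi_{z'}^\eta,\qquad\chi_z^\eta,\qquad\chi_{z'}^\eta,\qquad\text{where }\ \chi_z^\eta=\Phi^\eta_{z+3\eta\mathbf 1}-\Phi_z^\eta.$$
Let $\mathbf S^L_{I,I'}$ be the vector of the sums $S_{I,I'}(k,\cdot)$, indexed by the lag, the pair and the choice of function. Only lags in $I'-I$ matter, so all vectors below have at most $Cn^5$ coordinates. Put
$$\mu(L,s)=\sup\{\mathrm E\Psi(\mathbf S^L_{I,I'}/s):\ I,I'\text{ of span }L\}.$$

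*Changing the grid.* Let $I,I'$ have span $L$. For $z\in[-\eta,1]^2$ put $z^-=\eta\lfloor z/\eta\rfloor-\eta\mathbf 1$. If $\mathbb I_z\le\varphi\le\mathbb I_{z+\eta\mathbf 1}$, then $0\le\varphi-\Phi^\eta_{z^-}\le\chi^\eta_{z^-}$. Also $0\le\chi_z^{\eta/d}\le\chi^\eta_{z^-}$. As $\mathrm E\chi^\eta_{z^-}(U_0,U_k)\le6\eta$,
$$0\le g\le\chi^\eta_{z^-}\quad\Longrightarrow\quad|S(k,g)|\le|S(k,\chi^\eta_{z^-})|+6L_*.$$
Thus each coordinate attached to $(z,z')\in\Theta_{dL}$ is bounded by $12L_*$ plus the sum of the absolute values of the three attached to $(z^-,z'^-)\in\Theta_L$. This map of pairs is at most $d^4$-to-one, so
$$|\mathbf S^{dL}_{I,I'}|_p\le3d^{4/p}|\mathbf S^L_{I,I'}|_p+Cn^{5/p}L_*.\tag{5}$$
For the original sets the same argument gives $\omega(\delta)\le3|\mathbf S^{L_0}_{I,I'}|_p+12L_*$. Hence $\mathrm P(\omega(\delta)>t)\le\mu(L_0,t/6)$.

*Splitting.* Let $I,I'$ have span $dL$. Cut each of the two intervals containing them into $d$ intervals of length $L$. Then $\mathbf S^{dL}_{I,I'}=\sum_eB_e$, where $e$ runs over $d^2$ cells, each a pair of subintervals. Call two cells separated if the unions of their subintervals are at distance at least $L$.

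At most 16 subintervals are at distance less than $L$ from a given cell. For fixed $k$, each subinterval belongs to at most two cells containing a pair $(i,i+k)$. Comparing all terms with the largest one, we get, in each coordinate $\theta$,
$$\Big|\sum_eB_{e,\theta}\Big|\le32\max_e|B_{e,\theta}|+\sum_{e,e'\text{ separated}}(B_e\wedge B_{e'})_\theta.$$
Distinguishing whether some $|B_e|_p$ exceeds $s$ gives
$$\Psi\Big(\sum_e\frac{B_e}s\Big)\le64^p\sum_e\Psi\Big(\frac{B_e}s\Big)+C\sum_{e,e'\text{ separated}}\Big|\frac{B_e\wedge B_{e'}}s\Big|_p^p\,\mathbb I\{|B_e|_p,|B_{e'}|_p\le s\}.$$

By Lemma 3.1 and $L_*\le n\delta$, the coordinates of $B_e$ have variance at most
$$CL(\delta+\eta)^{b/4}\le Cn\delta^{b/4}\le Ct^2n^{-2\epsilon}.$$
By (1), separated $B_e/s$ and $B_{e'}/s$ satisfy the hypothesis of Lemma 3.2 with $\rho=C\eta^{-2}L^{-b}s^{-2}$. Apply that lemma with $\tau$ small in terms of $d$ and $p$, and then (5). By the choice of $d$,
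$$\mu(dL,s)\le d^{2+1/p}\mu(L,sd^{-5/p})+Cn^5\Big(\frac{tn^{-\epsilon/4}}s\Big)^p+\frac{Cn^{10/p}L^{2-b}}{L_*^2s^2}.$$

*Iterating.* Start from $(L_0,t/6)$ and descend to $L_*$. All levels satisfy $s\ge ctn^{-5/p}$, so the middle term is $O(n^{-11})$. The same holds for $\mu(L_*,s)\le Cn^5(L_*/s)^p$. Therefore
$$\mu(L_0,t/6)\le C\sum_L\Big(\frac nL\Big)^{2+1/p}\Big(n^{-11}+\frac{n^{20/p}L^{2-b}}{L_*^2t^2}\Big)\le Cn^{-8}+\frac{Cn^{2+21/p}}{L_*^{2+b}t^2}.$$
This proves (3). Since $\max_k\sup_z|S(k,z)|\le\min(n,\omega(1))$, integrating (3) with $\delta=1$ gives (4). ■

In particular, $\widehat F_{n,k,h}-\mathrm E\widehat F_{n,k,h}=O_{\mathrm P}(n^{-1/2+\epsilon})$, uniformly in $x$, $h$ and $k\le n/2$. As $G$ is uniformly continuous, the bias tends to zero with $h$, uniformly in $x$ and $k$.

## 4 The behaviour of an approximating martingale

Throughout this section **(A1)**–**(A3)** hold and $n$ is large. Put $\kappa=10^{-6}b^2(1-\gamma)$ and
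$$q=\lceil n^\kappa\rceil,\qquad m=q^{40/b},\qquad m_1=m^{40/b},\qquad J=m_1^2,\qquad k_0=2J^6.$$
Then $K\le n/k_0^6$.

Let $V_i$ be independent uniform variables on $[0,1]$, independent of $U=(U_i)$, and set $Z_i=\lfloor qU_i+V_i\rfloor$. This sequence is stationary and associated, and $\mathrm{Cov}(Z_0,Z_r)=q^2\mathrm{Cov}(U_0,U_r)$ for $r\neq0$.

Write $\mathrm E_s$ for conditioning on $(Z_t)_{t\le s}$. Bounded functions of integer variables are Lipschitz. So, if $|f|\le1$ and $f$ depends on at most two $Z_t$ with $t\ge s+r$, then
$$\|\mathrm E_sf-\mathrm Ef\|_1\le Cq^2r^{-1-b}.\tag{6}$$
To see this, apply (1) to $f$ and the sign of its centered conditional expectation given a finite past, and use martingale convergence.

For integers $0\le l,l'\le q$ put $\xi_t^l=\mathbb I\{Z_t\le l\}-\mathrm P(Z_t\le l)$. Define $\widetilde S_{I,I'}(k,l,l')$ as $S_{I,I'}$, with $\mathbb I\{Z_i\le l,Z_{i+k}\le l'\}$ in place of $\varphi(U_i,U_{i+k})$.

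**Lemma 4.1** *If $I,I'$ have span $L$, then both*
$$\max_{k\ge1,\,l,l'}|\widetilde S_{I,I'}(k,l,l')|\qquad\text{and}\qquad\max_{k\in\mathbb Z,\,l,l'}\Big|\sum_{i\in I,\,i+k\in I'}\big(\xi_i^l\xi_{i+k}^{l'}-\mathrm E\xi_i^l\xi_{i+k}^{l'}\big)\Big|$$
*have $L^4$ norm at most $CqL^{1/2+\epsilon}$. Each individual sum has variance at most $CL$. For $I=I'=\{1,\dots,n\}$,*
$$\Big\|\max_{k,l,l'}\big|\widetilde S(k,l,l')-S(k,\Phi^{1/q}_{(l,l')/q})\big|\Big\|_2\le C\sqrt{(n/q)\log n}.\tag{7}$$

**Proof :** We have $\mathrm E[\widetilde S(k,l,l')\mid U]=S(k,\Phi^{1/q}_{(l,l')/q})$. Changing $V_i$ changes $\widetilde S$ by at most 2, and only if $qU_i\in[l,l+1]\cup[l',l'+1]$. By McDiarmid's inequality, $\widetilde S-\mathrm E[\widetilde S\mid U]$ is conditionally sub-Gaussian with variance parameter $C\nu$, where
$$\nu=\max_l\#\{i\in I\cup I':qU_i\in[l,l+1]\}\le2L.$$
With (4) and Lemma 3.1 this proves the moment bounds for $\widetilde S$.

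In the setting of (7), each count has mean at most $n/q$ and variance at most $Cn$. Thus $\mathrm E\nu\le n/q+C\sqrt{qn}\le Cn/q$, which gives (7).

For $k\ge1$, the sum of products is a combination, with coefficients bounded by 1, of $\widetilde S(k,l,l')$, $\widetilde S(k,l,q)$ and $\widetilde S(k,q,l')$. For $k<0$, exchange $I$ and $I'$. For $k=0$ it is a combination of three sums of the form $\sum_{i\in E}\xi^l_i=\widetilde S_{E,E+1}(1,l,q)$, where $E=I\cap I'$. ■

Let $Y_t\in\mathbb R^N$, with $N\le Cq^2K$, have the coordinates
$$\xi_t^l\quad(\text{lag }0),\qquad\quad\xi_{t-k}^l\xi_t^{l'}-\mathrm E\xi_{t-k}^l\xi_t^{l'}\quad(\text{lag }k,\ 1\le k\le K).$$
Put $n'=Jm\lfloor n/(Jm)\rfloor$. Cut $\{1,\dots,n'\}$ into blocks of length $m$, and group these into $J$ consecutive windows $W_1,\dots,W_J$ of equal length. Let $B_i$ be the sum of $Y_t$ over block $i$, and put
$$\bar B_i=\mathrm E_{(i-1)m}B_i,\qquad D_i=B_i-\bar B_i,\qquad D=\sum_iD_i.$$
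We bound the remainder by a dyadic argument in the manner of Maxwell, Woodroofe [14] and Peligrad, Utev [15].

**Lemma 4.2** *We have $\big\||\bar B_i|_\infty\big\|_2\le Cq^{-3}\sqrt m$ and $\big\||\sum_i\bar B_i|_\infty\big\|_2\le Cq^{-3}\sqrt{n\log n}$.*

**Proof :** We first show that
$$\big\||\mathrm E_0(Y_1+\dots+Y_L)|_\infty\big\|_2\le Cq^2L^{1/2-b/8}.\tag{8}$$
By (6),
$$\sum_{t=1}^L\big\|\max_l|\mathrm E_0\xi_t^l|\big\|_2\le Cq^{3/2}L^{(1-b)/2}.\tag{9}$$
This handles lag 0 and the lags $k>L$, for which $\xi^l_{t-k}$ is known at time 0.

Let $\Upsilon$ be the maximum over the other lags. Lemma 4.1 and Jensen's inequality give $\|\Upsilon\|_4\le CqL^{1/2+\epsilon}$. For $t\ge4$ put $r=\lfloor\sqrt t\rfloor$. For lags $k\le r$, sum (6) over the coordinates. For $k>r$, use
$$|\mathrm E_0\xi^l_{t-k}\xi^{l'}_t|\le\mathrm E_0|\mathrm E_{t-r}\xi^{l'}_t|,$$
whose right side does not depend on $k$. This yields $\mathrm E|\mathrm E_0Y_t|_\infty\le Cq^4t^{-(1+b)/2}$, so $\|\Upsilon\|_1\le Cq^4L^{(1-b)/2}$. Now $\|\Upsilon\|_2\le\|\Upsilon\|_1^{1/3}\|\Upsilon\|_4^{2/3}$ proves (8), and with it the first assertion.

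Next consider any adapted vectors $y_1,\dots,y_T$, with $T\le2n$ and dimension at most $n^C$, such that $\||\mathrm E_s(y_{s+1}+\dots+y_{s+L})|_\infty\|_2\le\beta L^{1/2-c}$ for all $s,L$, where $0<c\le1/2$. Put $R_L=\sum_t\mathrm E_{L\lfloor(t-1)/L\rfloor}y_t$. Then $R_L-R_{2L}$ is a sum of at most $T/L$ martingale differences, whose maximum norms are at most $2\beta L^{1/2-c}$ in $L^2$. Also $R_L=\mathrm E_0\sum_ty_t$ for $L\ge T$. Summing (2) over dyadic multiples of $L\le T$ gives
$$\big\||R_L|_\infty\big\|_2\le C\beta L^{-c}\sqrt{n\log n}.\tag{10}$$
Take $y_t=Y_t$ and $L=m$. ■

We now interpolate $D$ continuously. Start from $(Z_t)_{t\le0}$ and an independent Brownian motion on $[0,J]$, and cut $[0,J]$ into $n'/m$ equal intervals. Generate block $i$ of $Z$, with its correct conditional law, from the earlier $Z_t$ and the Brownian increment over interval $i$. All martingales of the resulting filtration are continuous.

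By Lemma 4.1, the coordinates of $B_i$ have variance at most $C_1m$, for a constant $C_1\ge1$. Let $M$ be the martingale with $M_J=D/\sqrt{C_1n}$, so that $M_0=0$. Put
$$Q_j=\langle M\rangle_j-\langle M\rangle_{j-1},\qquad\Sigma=\frac1{C_1n}\sum_i\mathrm EB_iB_i^\top .$$

We use the factorization norm $\|A\|_*=\inf\max_{\theta,\theta'}|u_\theta|_2|v_{\theta'}|_2$, the infimum being over representations $A_{\theta\theta'}=u_\theta^\top v_{\theta'}$. It dominates every entry, is at most the largest Euclidean norm of a row, and satisfies $\|xy^\top\|_*\le|x|_\infty|y|_\infty$.

**Lemma 4.3** *Let $\delta=1/q$. With probability at least $1-C/q$, for all $j$ and $\theta$:*

(i) *$Q_j\preceq\delta^3\,\mathrm{Id}$;*

(ii) *$Q_j\preceq\Sigma/J+\Xi_j$ for a symmetric matrix $\Xi_j$ with $\|\Xi_j\|_*\le\delta J^{-3}$;*

(iii) *$(\langle M\rangle_J)_{\theta\theta}\ge\Sigma_{\theta\theta}-\delta$.*

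**Proof :** Let $\tau_i$ be the bracket of the interpolation of $D_i$. By the Burkholder–Davis–Gundy inequality, its entries have $L^p$ norm at most $C_pm^2$ for every $p$.

*Proof of (i).* Let $\zeta_i$ collect the coordinates of $D_i$ with lag at most $m$ and the variables $\xi_t^{l'}-\mathrm E_{(i-1)m}\xi_t^{l'}$ for $t$ in block $i$. A coordinate of $D_i$ with lag $k>m$ is a combination of the latter variables with coefficients $\xi^l_{t-k}$, which are known before the block starts.

Since $|\zeta_i|_2^2\le Cq^2m^3$, the same moment inequality shows that, with probability $1-O(1/q)$, the brackets of all the $\zeta_i$ have trace at most $m^4$. On this event, for a unit vector $x$,
$$x^\top Q_jx\le\frac{m^4}n\Big[\frac nJ+\sum_{l'}\sum_{t\in W_j}\Big(\sum_l\sum_{m<k\le K}x_{kll'}\xi^l_{t-k}\Big)^2\Big]\le\frac{m^4}n\Big[\frac nJ+(q+1)\Lambda^2\Big]$$
by the Cauchy–Schwarz inequality and Parseval's identity. Here
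$$\Lambda=\max_{j,l}\sup_{y\in[0,2\pi]}\Big|\sum_{t\in W_j^+}\xi_t^le^{\mathrm ity}\Big|,$$
and $W_j^+$ is $W_j$ together with the $K$ preceding integers, so $|W_j^+|\le2n/J$.

Restricting $y$ to a grid of mesh $n^{-2}$ changes $\Lambda$ by $O(1)$. Decompose the real and imaginary parts of these sums using blocks of length $m_1$. Bound the martingale part by Azuma's inequality, and the remainder by (9) and (10). This gives
$$\mathrm E\Lambda^2\le Cn\log n\,\big(m_1/J+q^3m_1^{-b}\big)\le Cnm^{-39}.$$
Markov's inequality now proves (i).

*Proof of (ii) and (iii).* With sums over the blocks of $W=W_j$,
$$C_1n\,(Q_j-\Sigma/J)=\Xi'+\Xi''-\sum_i\bar B_i\bar B_i^\top,\tag{11}$$
where
$$\Xi'=\sum_i(\tau_i+\bar B_i\bar B_i^\top-B_iB_i^\top),\qquad\Xi''=\sum_i(B_iB_i^\top-\mathrm EB_iB_i^\top).$$
The entries of $\Xi'$ are martingales. Burkholder's inequality with a large exponent gives $\mathrm E\|\Xi'\|_*\le C\sqrt N\,m^2n^{1/2+\epsilon}$.

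Each entry of $\Xi''$ is a sum of $m^2$ centered sums of translates of a bounded function of at most four $Z_t$. By (1) its $L^2$ norm is at most $Cm^2q\sqrt n$. So the part of $\Xi''$ in which at least one of the two lags is at most $k_0$ has expected Frobenius norm at most $Cq^3m^2\sqrt{k_0Kn}$.

Consider the part in which both lags exceed $k_0$. By (6), dropping the centering constants from $Y_t$ changes it by at most $Cnmq^2/k_0$ in $\|\cdot\|_*$. Fix the two positions in the block and the four levels. We are left with $m^2(q+1)^4$ matrices, each the centered version of
$$\sum_{t\in W\cap\mathcal C}w_tv_tv_t'^\top,\qquad w_t=\xi_t^{l_1}\xi_{t+r}^{l_2},\quad v_t=(\xi^{l_3}_{t-k})_{k_0<k\le K},\quad v'_t=(\xi^{l_4}_{t+r-k})_{k_0<k\le K},$$
where $|r|<m$ and $\mathcal C$ is a residue class modulo $m$. Write
$$w_t=(w_t-\mathrm E_{t-k_0/2}w_t)+(\mathrm E_{t-k_0/2}w_t-\mathrm Ew_t)+\mathrm Ew_t.$$
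We bound the expected norms of the three contributions.

- The vectors $v_t,v'_t$ are known at time $t-k_0/2$. Splitting $t$ modulo $k_0$ makes each entry of the first contribution a sum of $k_0$ martingales with bounded increments. Azuma's inequality and the row bound give $Ck_0\sqrt K\,n^{1/2+\epsilon}$.
- The rank one bound and (6) give $Cnq^2/k_0$ for the second.
- In the third, $\mathrm Ew_t$ is constant. Replace each $\xi_i^l$ by $\xi_i^l\,\mathbb I\{i\in W\}$ and let $t$ run over all of $\mathcal C$. This changes $O(K+m)$ bounded rank one terms. Every centered entry is now covered by Lemma 4.1, with $I'=W$ and $I$ the intersection of $W$ with one of $m$ residue classes. This gives $C(K+m+mq\sqrt K\,n^{1/2+\epsilon})$.

Since $K\le n/k_0^6$, taking $\epsilon$ small yields
$$\mathrm E\|\Xi'+\Xi''\|_*\le Cm^2q^6\big(k_0\sqrt K\,n^{1/2+\epsilon}+n/k_0\big)\le Cm^2q^6n/k_0.$$
Put $\Xi_j=(\Xi'+\Xi'')/(C_1n)$. The last term of (11) is negative semidefinite, so (ii) fails for some $j$ with probability at most $Cq^7m^2J^4/k_0\le C/q$. Finally, sum (11) over $j$ and use $\mathrm E\sum_i|\bar B_i|_\infty^2\le Cnq^{-6}$ to obtain (iii). ■

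## 5 Gaussian approximation

We can now state the main result.

**Theorem 5.1** *Assume **(A1)**, **(A2)** and **(A3)**. There are $\lambda=\lambda(a,\gamma)>0$ and $C=C(a,C_0,\gamma)$ with the following property. For every $n\ge2$ and every kernel $\mathcal U$, an extension of the probability space carries a centered Gaussian process $\Gamma_n$ with the same covariance as $\alpha_n$, such that*
$$\max_{1\le k\le K}\ \sup_{h\ge0}\ \sup_{x\in\mathbb R^2}\ |\alpha_n(k,h,x)-\Gamma_n(k,h,x)|\le Cn^{-\lambda}$$
*outside an event of probability at most $Cn^{-\lambda}$.*

Martingale embeddings and the completion of a bracket by independent Gaussian noise are known routes to Gaussian couplings; see Eldan, Mikulincer, Zhai [10] and Cattaneo, Masini, Underwood [5], and [6] for higher order couplings. Completion needs a deterministic upper bound for the bracket close to $\Sigma$, which Lemma 4.3 does not give. We obtain one by damping the martingale in the directions where its bracket has already been too large.

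**Lemma 5.2** *Let $M$ be any continuous martingale in $\mathbb R^N$ on $[0,J]$ with $M_0=0$. Let $\Sigma\succeq0$ be deterministic, with diagonal entries at most 1, and let $0<\delta\le1/2$. Let $\Omega_0$ be the event that (i)–(iii) hold. On an extension of the space there is $g\sim\mathcal N(0,\Sigma)$ such that, for an absolute $c>0$ and all $t>0$,*
$$\mathrm P(\Omega_0,\ |M_J-g|_\infty>t)\le6Ne^{-ct^2/\delta}.$$

**Proof :** Under (ii), write $(\Xi_j)_{\theta\theta'}=u_\theta^\top v_{\theta'}$ with $|u_\theta|_2^2,|v_\theta|_2^2\le\delta J^{-3}$. By symmetry, $\Xi_j$ is dominated by the Gram matrix of the vectors $(u_\theta+v_\theta)/2$. Hence $Q_j\preceq\Sigma/J+P_j$ for some $P_j\succeq0$ with diagonal entries at most $\delta J^{-3}$. Choose the such matrix of least Frobenius norm, and put $P_j=0$ if there is none. Then $P_j$ is a Borel function of $Q_j$.

Let $T=(\Sigma+\delta\,\mathrm{Id})^{1/2}$, with columns $a_\theta$, and put
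$$\widetilde M=T^{-1}M,\qquad\widetilde Q_j=T^{-1}Q_jT^{-1},\qquad\widetilde P_j=T^{-1}P_jT^{-1}.$$
Let $\Pi_j$ be the spectral projection of $\widetilde P_j$ for $(\delta/J,\infty)$. Then $a_\theta^\top\Pi_ja_\theta\le J^{-2}$.

On $\Omega_0$ we have $\widetilde Q_j\preceq\delta^2\mathrm{Id}$ and $\widetilde Q_j\preceq\mathrm{Id}/J+\widetilde P_j$. Splitting a vector along $\ker\Pi_j$ and its orthogonal complement gives
$$\widetilde Q_j\preceq\frac{(1+\delta)^2}J\mathrm{Id}+(1+\delta^{-1})\delta^2\Pi_j\preceq\frac{1+3\delta}J\mathrm{Id}+2\delta\Pi_j.$$

Define the predictable matrices $A_j=(\mathrm{Id}+\sum_{i<j}\Pi_i)^{-1}$ and the martingale $M'=\int A_{\lceil s\rceil}\,d\widetilde M_s$. For $0\preceq Y\preceq\mathrm{Id}$ we have $(\mathrm{Id}+Y)^{-1}\preceq\mathrm{Id}-Y/2$. With $Y=A_j^{1/2}\Pi_jA_j^{1/2}$ this gives $A_j\Pi_jA_j\preceq2(A_j-A_{j+1})$, a telescoping bound familiar from recursive least squares. Thus, on $\Omega_0$,
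$$\langle M'\rangle_J=\sum_jA_j\widetilde Q_jA_j\preceq(1+7\delta)\mathrm{Id}.$$

The damping barely affects any single coordinate. Indeed,
$$|(\mathrm{Id}-A_j)a_\theta|_2^2\le\sum_{i<j}a_\theta^\top\Pi_ia_\theta\le1/J,$$
so on $\Omega_0$ the bracket of $a_\theta^\top(\widetilde M-M')$ is at most $\delta^2$. By (iii) and the Kunita–Watanabe inequality, on $\Omega_0$,
$$a_\theta^\top\langle M'\rangle_Ja_\theta\ge|a_\theta|_2^2-C\delta.\tag{12}$$

Let $\sigma$ be the first time an eigenvalue of $\langle M'\rangle$ reaches $1+8\delta$, with $\sigma=J$ if this does not happen. Take an independent standard Gaussian vector $g_0$ and put
$$\Delta=(1+8\delta)\mathrm{Id}-\langle M'\rangle_\sigma,\qquad g'=M'_\sigma+\Delta^{1/2}g_0.$$
The process $\exp(\mathrm ix^\top M'+\frac12x^\top\langle M'\rangle x)$, stopped at $\sigma$, is a bounded martingale. Hence $g'\sim\mathcal N(0,(1+8\delta)\mathrm{Id})$. We may therefore write $Tg'=g+g''$, where $g\sim\mathcal N(0,\Sigma)$ and $g''$ is centered Gaussian with coordinate variances at most $C\delta$.

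On $\Omega_0$ we have $\sigma=J$, and
$$(M_J-g)_\theta=a_\theta^\top(\widetilde M_J-M'_J)-a_\theta^\top\Delta^{1/2}g_0+g''_\theta.$$
There the first term has bracket at most $\delta^2$, and the second is conditionally Gaussian with variance at most $C\delta$, by (12). The exponential martingale inequality, Gaussian tail bounds and a union bound finish the proof. ■

**Proof (of Theorem 5.1) :** We may take $n$ large. Let $I=I'=\{1,\dots,n\}$. Let $\mathcal W$ be an isonormal Gaussian process indexed by the square integrable functions of $(U_i,V_i)_{i\in\mathbb Z}$, and put $\mathcal S(k,z)=\mathcal W(S(k,z))$. By Lemma 3.1 and the inequalities of Dudley and Borell, $\mathcal S$ has a continuous version and
$$\mathrm E\max_{k\le K}\sup_{|z-z'|_\infty\le\delta}|\mathcal S(k,z)-\mathcal S(k,z')|\le C\delta^{b/8}\sqrt{n\log(2K/\delta)},\qquad0<\delta\le1.\tag{13}$$

Take $g$ from Lemmas 4.3 and 5.2. The matrix $C_1n\Sigma-\mathrm{Cov}(D)=\sum_i\mathrm E\bar B_i\bar B_i^\top$ is positive semidefinite, with diagonal entries at most $Cnq^{-6}$. By gluing we may assume $\sqrt{C_1n}\,g=\mathcal W(D)+g_1$, where $g_1$ is centered Gaussian with that covariance. Consequently
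$$\mathrm P\big(|D-\mathcal W(D)|_\infty>\sqrt n\,q^{-1/4}\big)\le C/q.\tag{14}$$

Let $z=(l,l')/q$ be a grid point and $k\le K$. There is a linear form $\mathcal L=\mathcal L_{k,z}$ of $\ell^1$ norm at most 3 such that $\mathcal LY_t$ is the centered indicator of $\{Z_{t-k}\le l,Z_t\le l'\}$. The error $\mathcal E(k,z)=S(k,z)-\mathcal LD$ is the sum of four terms:
$$S(k,z)-S(k,\Phi_z^{1/q}),\qquad S(k,\Phi_z^{1/q})-\widetilde S(k,l,l'),$$
$$\sum_{n'<t\le n}\mathcal LY_t-\widetilde S_{(-K,0],[1,K]}(k,l,l'),\qquad\mathcal L\sum_i\bar B_i.$$
The first is bounded by $\omega(1/q)$ and has $L^2$ norm at most $C\sqrt n\,q^{-b/8}$. By Lemmas 4.1 and 4.2, the maxima of the other three over $k$ and $z$ have $L^2$ norm at most $C\sqrt{(n/q)\log n}$. Since $\mathcal W$ is an isometry,
$$\mathrm E\max_{k,z}|\mathcal W(\mathcal E(k,z))|\le Cq^{-b/8}\sqrt{n\log n}.$$
Also, (3) with a small $\epsilon$ gives
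$$\mathrm P\big(\omega(1/q)>\sqrt n\,q^{-b/10}\big)\le Cn^{\epsilon-b/2}q^{b/2}\le C/q.$$

On the grid, $S-\mathcal S=\mathcal E+\mathcal L(D-\mathcal W(D))-\mathcal W(\mathcal E)$. Between grid points use $\omega(1/q)$ and (13). These bounds, (14) and Markov's inequality show that
$$\max_{k\le K}\sup_{z\in[0,1]^2}|S(k,z)-\mathcal S(k,z)|\le C\sqrt n\,q^{-b/20}$$
with probability at least $1-Cq^{-b/20}$.

As $G$ is continuous, almost surely, for all $k,h,x$,
$$\alpha_n(k,h,x)=\frac1{\sqrt{n-k}}\int S\big(k,(G(x_1-hw_1),G(x_2-hw_2))\big)\,d\mathcal U(w).$$
Define $\Gamma_n$ by the same formula with $\mathcal S$ in place of $S$. It is centered Gaussian with the required covariance, and the theorem holds with $\lambda=\kappa b/20$. ■

For fixed $k$, Lemma 3.1 shows that the covariances of $\mathcal S(k,\cdot)/\sqrt n$ converge, and (13) gives tightness. So, for any $h_n\to0$, the process $\alpha_n(k,h_n,\cdot)$ converges weakly in $\ell^\infty(\mathbb R^2)$ to a centered Gaussian process with covariance
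$$\sum_{r\in\mathbb Z}\mathrm{Cov}\big(\mathbb I_x(X_0,X_k),\mathbb I_{x'}(X_r,X_{r+k})\big).\tag{15}$$
This recovers [2, Theorem 5.1], with its covariance matrix written symmetrically. A growing number of lags leads to a different limit.

**Corollary 5.3** *Assume **(A1)**–**(A3)**, $K_n\to\infty$ and $h_n\to0$. Then, in probability,*
$$\frac{\max_{k\le K_n}\sup_x|\alpha_n(k,h_n,x)|}{\sqrt{2\log K_n}}\longrightarrow\sigma_*,\qquad\sigma_*^2=\sup_{0<u<1}\sum_{r\in\mathbb Z}H_r(u,u)^2.$$

**Proof :** By Theorem 5.1 we may replace $\alpha_n$ by $\Gamma_n$. Put $e_i(u)=\mathbb I\{U_i\le u\}-u$. For $z=(u,v)$,
$$S(k,z)=S^\circ(k,z)+v\sum_{i=1}^{n-k}e_i(u)+u\sum_{i=k+1}^ne_i(v),$$
where $S^\circ$ is the centered sum of the products $e_i(u)e_{i+k}(v)$. Compare the linear sums with the full sums over $1\le i\le n$. By Lemma 3.1 and the Gaussian bounds used for (13), their images under $\mathcal W$ are uniformly $O_{\mathrm P}(\sqrt n+\sqrt{K\log K})$, hence negligible.

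The covariance of the variables $\mathcal W(S^\circ(k,z))/\sqrt{n-k}$ at lags $k,k'$ is a sum, with weights in $[0,1]$, of
$$c_r=\mathrm{Cov}\big(e_0(u)e_k(v),\,e_r(u)e_{r+k'}(v)\big).$$
By (1), $|c_r|\le\bar H_r+\bar H_{r+k'}+\bar H_{r-k}+\bar H_{r+k'-k}$. Up to a uniformly small error, only $r$ at bounded distance from $0$, $-k'$, $k$ or $k-k'$ contribute.

Let $k,k'\to\infty$, with either $k=k'$ or $|k-k'|\to\infty$. If $k=k'$ and $r$ is fixed, then (1) gives $c_r\to H_r(u,u)H_r(v,v)$, and the weight tends to 1. In every other contributing case one of the four indices moves away from the rest, so $c_r\to0$. These limits are uniform in $z$. Thus the variances tend to $\sum_rH_r(u,u)H_r(v,v)\le\sigma_*^2$, and the covariances between distant lags tend to zero.

Any fixed set of lags contributes $O_{\mathrm P}(1)$, and smoothing does not increase suprema. The upper bound follows from the inequalities of Dudley and Borell and a union bound over $k$.

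For the lower bound, take $z=(u,u)$ with $u$ nearly attaining $\sigma_*$, and choose $x$ with $G(x_1)=G(x_2)=u$. Apply the Sudakov–Fernique and Borell inequalities along the multiples of a large fixed integer. By Lemma 3.1, smoothing changes the values at $x$ by Gaussian variables of uniformly vanishing variance. It therefore changes their maximum by $o_{\mathrm P}(\sqrt{\log K_n})$. ■

We close with two remarks on the assumptions.

**Remark 5.4** Theorem 5.1 fails for $K=\lfloor n/2\rfloor$. Take independent uniform variables, $h=0$ and $x=(1/2,1/2)$. Then, with independent fair signs $s_i$,
$$\alpha_n(k,0,x)=\frac1{4\sqrt{n-k}}\sum_{i=1}^{n-k}(s_i+s_{i+k}+s_is_{i+k}).$$
This vector takes at most $2^n$ values, and its covariance dominates $\mathrm{Id}/16$. A Gaussian vector with that covariance has density at most $2^K$. Under any coupling, the probability that the two are within $1/32$ in the maximum norm is thus at most $2^n8^{-K}\to0$.

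**Remark 5.5** For $a=2$ the series (15) may diverge. Let $(s_i^{(j)})_i$, $j\ge1$, be independent stationary chains of fair signs, the $j$-th being resampled with probability $4^{-j}$ at each step. Put $\psi(x)=\min(1,(2-2|x|)_+)$. Given the chains, generate the $X_i$ independently, by the quantile transform, from the distribution functions
$$\frac{1+x}2-\frac18\sum_j2^{-j}s_i^{(j)}\psi(2^jx),\qquad-1\le x\le1,$$
whose densities lie in $[1/4,3/4]$. The $X_i$ are uniform on $[-1,1]$. They are associated, being nondecreasing functions of independent monotone chains and independent uniform variables. We have
$$\mathrm{Cov}(X_0,X_r)=C\sum_j16^{-j}(1-4^{-j})^r=O(r^{-2}),$$
whereas $\mathrm{Cov}(\mathbb I\{X_0\le0\},\mathbb I\{X_r\le0\})=\frac1{64}\sum_j4^{-j}(1-4^{-j})^r$ is not summable in $r$. So (15) is infinite at $x=x'=(0,1)$.

## References

[1] Andoni, A., Krauthgamer, R., Onak, K., Streaming algorithms via precision sampling, Proc. 52nd IEEE FOCS (2011), 363–372.

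[2] Azevedo, C., Oliveira, P. E., Bivariate distribution function estimation for associated variables, preprint.

[3] Azevedo, C., Oliveira, P. E., On the kernel estimation of a multivariate distribution function under positive dependence, Chil. J. Stat. 2 (2011).

[4] Bulinski, A., Shashkin, A., Limit Theorems for Associated Random Fields and Related Systems, World Scientific, 2007.

[5] Cattaneo, M. D., Masini, R. P., Underwood, W. G., Yurinskii's coupling for martingales, arXiv:2210.00362.

[6] Cattaneo, M. D., Masini, R. P., Underwood, W. G., Higher-order Yurinskii coupling, arXiv:2611.41795.

[7] Dedecker, J., Merlevède, F., Rio, E., Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$, Electron. J. Probab. 19 (2014).

[8] Demichev, V., An optimal estimate for the covariance of indicator functions of associated random variables, Theory Probab. Appl. 58 (2014), 675–683.

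[9] Demichev, V., On the invariance principle for empirical processes of associated sequences, arXiv:1509.07602.

[10] Eldan, R., Mikulincer, D., Zhai, A., The CLT in high dimensions: quantitative bounds via martingale embedding, Ann. Probab. 48 (2020), 2494–2524.

[11] Esary, J. D., Proschan, F., Walkup, D. W., Association of random variables, with applications, Ann. Math. Statist. 38 (1967), 1466–1474.

[12] Henriques, C., Oliveira, P. E., Strong convergence rates for the estimation of a covariance operator for associated samples, Stat. Inference Stoch. Process. 11 (2008), 77–91.

[13] Louhichi, S., Weak convergence for empirical processes of associated sequences, Ann. Inst. H. Poincaré Probab. Statist. 36 (2000), 547–567.

[14] Maxwell, M., Woodroofe, M., Central limit theorems for additive functionals of Markov chains, Ann. Probab. 28 (2000), 713–724.

[15] Peligrad, M., Utev, S., A new maximal inequality and invariance principle for stationary sequences, Ann. Probab. 33 (2005), 798–815.

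[16] Pinelis, I., Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994), 1679–1706.

[17] Shao, Q. M., Yu, H., Weak convergence for weighted empirical processes of dependent sequences, Ann. Probab. 24 (1996), 2098–2127.

[18] Xiao, H., Wu, W. B., Asymptotic inference of autocovariances of stationary processes, arXiv:1105.3423.
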